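# One Forced Jump in the Lower Level Makes Hypergradient Stationarity as Hard as Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for bilevel optimization (BLO) are well understood when the lower level is strongly convex. For nonconvex lower levels, Zhang et al. (2026) proposed to keep the lower-level variable at a second-order stationary point (SOSP) and to drive a damped hypergradient to zero. We determine for which generic lower levels this can be done efficiently.

Fix a generic smooth lower level, known to the algorithm, and let the upper level vary. Exactly one of two cases occurs. In the first, some nondegenerate local minimizer can be continued over all upper-level decisions, and $O(\epsilon^{-2})$ queries suffice. In the second, the SOSPs are forced to jump along some path of decisions, and the query complexity is $(1/\epsilon)^{\Theta(p)}$, where $p$ is the upper-level dimension.

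The lower bound holds for randomized algorithms that see derivatives of all orders, and for every choice of damping. It holds even if an average of hypergradients over nearby points is accepted, a relaxation that always has a solution. One explicit lower level with a single scalar variable already gives a $2^{\Omega(p)}$ lower bound and PPAD-hardness at constant accuracy.

## 1 Introduction

Data curation, meta-learning and hyperparameter tuning are commonly written as

$$\min_{x\in\mathbb R^p,\;y\in\mathbb R^q} f(x,y)\qquad\text{subject to}\qquad y\in\arg\min_{y'} g(x,y').\tag{1}$$

If $g(x,\cdot)$ is strongly convex, its minimizer is a smooth function of $x$. Descent along the hypergradient then reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps in any dimension (Ghadimi and Wang, 2018).

If the lower level is nonconvex (LLNC), global minimizers are out of reach, and first-order stationary points include saddles. Zhang et al. (2026) therefore ask for an SOSP at the lower level and a small damped hypergradient at the upper level. This is a natural target, because second-order stationarity is almost free in single-level optimization (Jin et al., 2017).

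We show that it can be very expensive in BLO. Consider

$$g_\star(x,y)=\tfrac12y^2+2\cos y-2x_1y,\qquad y\in\mathbb R.\tag{2}$$

All SOSPs are negative when $x_1\le-1/2$ and positive when $x_1\ge1/2$, and $y=0$ is never an SOSP. As $x_1$ crosses this interval, a second-order stationary response must jump. The jump changes $f$, and no hypergradient records the change. By moving $x_1$ back and forth, an upper level can therefore appear to descend indefinitely while its value stays bounded.

The same happens when two data points are reweighted under a robust loss (Appendix B). We prove that every such jump makes the problem intractable, and that generically nothing else does.

**Table 1.** Guarantees and obstructions for stationarity beyond strong convexity.

| Work | Lower level | Result |
|---|---|---|
| Bolte et al. (2025a) | No degenerate stationary points | Convergence along one branch |
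| Zhang et al. (2026) | Smooth, nonconvex | Claimed rate $O(T^{-2/5})$; see Proposition 1 |
| Chen et al. (2024) | Convex, adversarially chosen | Hard for zero-respecting methods |
| Bernasconi et al. (2026) | $g=-f$, dimension $d$ | $2^{d^{\Omega(1)}}$ queries at $\epsilon=1/\mathrm{poly}(d)$ |
| **This work** | **Every generic $g$, fixed and known** | **Either $O(\epsilon^{-2})$ or $(1/\epsilon)^{\Theta(p)}$** |

Our contributions are as follows.

- **A dichotomy.** Every generic lower level either has a regular branch or forces a jump. The query complexity is $O(\epsilon^{-2})$ in the first case and $(1/\epsilon)^{\Theta(p)}$ in the second (Theorem 1). The lower bound does not need genericity.
- **Hardness at constant accuracy.** For the lower level (2), the problem needs $2^{\Omega(p)}$ queries and is PPAD-hard at an absolute constant accuracy (Theorem 2).
- **The role of strict saddles.** The guarantee of Zhang et al. cannot hold under smoothness alone (Proposition 1). For polynomial lower levels with strict saddles and isolated, almost always nondegenerate minimizers, an averaged version of their target has polynomial complexity (Theorem 3).

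## 2 Related Work

**1) Bilevel optimization with nonconvex lower levels.** Mirrlees (1999) showed that jumps of the follower invalidate the first-order approach. Bolte et al. (2025a) analyze hypergradient methods when $g(x,\cdot)$ is a Morse function for every $x$. They ask under which conditions convergence survives when the iterates can jump. Jiang et al. (2025) observe that degenerate points cannot be perturbed away. They study fold bifurcations and optimize a Gaussian smoothing of the upper-level value.

In the hardness results of Chen et al. (2024) and Bolte et al. (2025b), the lower level is designed to be difficult. Ours is arbitrary among those that force a jump, and the algorithm may solve it globally for free.

**2) Hardness of fixed points and stationary points.** Our construction hides a long path inside a tube. The tube's profile (forward in the core, inward in the middle, backward on the rim) is due to Hirsch, Papadimitriou and Vavasis (1989). Storing vertices as codewords in two registers is due to Rubinstein (2016). Their vector fields are not gradients.

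Hubáček and Yogev (2017) and Fearnley et al. (2022) embed long paths in gradient fields, which requires exponentially small slopes. Bernasconi et al. (2026) obtain hardness at inverse-polynomial accuracy from a high-dimensional adversary.

The new ingredient here is that two bounded potentials can take turns. They are switched by a relay in the sense of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), and we show that every forced jump contains such a relay.

## 3 Hyperstationarity at Second-Order Stationary Lower Levels

Write $H=\nabla^2_{yy}g$. The letters $c,C$ denote positive absolute constants, and a subscript $g$ allows dependence on $g$. If $g$ involves only the first $k\ge3$ coordinates of $x$, these constants depend on $g$ as a function on $\mathbb R^k\times\mathbb R^q$, and not on $p$.

**Assumption 1 (Lower level).** The function $g$ is $C^\infty$, and $\langle\nabla_yg(x,y),y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ in bounded sets.

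**Assumption 2 (Upper level).** For a given $R\ge1$, $f$ belongs to the class $\mathcal F_R$ of $C^\infty$ functions with $\|\nabla f\|\le1$, $\|\nabla^2f\|\le1$, and
$$\nabla_yf=0,\qquad\langle\nabla_xf,x\rangle\ge0\qquad\text{whenever }\|x\|\ge R.$$

The last condition keeps solutions from escaping to infinity. Restricting the class only strengthens our lower bounds.

**Definition 1 (SOSP).** A point $y$ is an $\epsilon$-SOSP at $x$ if $\|\nabla_yg(x,y)\|\le\epsilon$ and $H(x,y)\succeq-\sqrt\epsilon\,I$. An SOSP is a $0$-SOSP.

For $\mu\ge0$ with $H+\mu I\succ0$, the damped hypergradient is
$$h_\mu(x,y)=\nabla_xf-\nabla^2_{xy}g\,(H+\mu I)^{-1}\nabla_yf .$$

Zhang et al. evaluate $h_\mu$ at a proximal point near an approximate SOSP. As their parameters shrink, this point is again an approximate SOSP. Their metric thus asks for one small vector $h_\mu(x,y)$. We accept more, in the spirit of Goldstein (1977).

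**Definition 2 (Hyperstationarity).** A point $x$ is $\epsilon$-hyperstationary if some convex combination of vectors $h_{\mu_i}(x_i,y_i)$ has norm at most $\epsilon$, where $\|x_i-x\|\le\epsilon$ and $y_i$ is an $\epsilon$-SOSP at $x_i$.

An algorithm knows $g$ and $R$. A query at $(x,y)$ returns the value and all derivatives of $f$ there. Let $Q(\epsilon)$ be the least number of queries with which a randomized algorithm outputs an $\epsilon$-hyperstationary point with probability at least $1/2$, for every $f\in\mathcal F_R$.

**Definition 3 (Regular branch and forced jump).**

1. A *regular branch* is a continuous map $y^*:\mathbb R^p\to\mathbb R^q$ with $\nabla_yg=0$ and $H\succ0$ at every $(x,y^*(x))$.
2. The lower level *forces a jump* if there is a continuous path $\gamma:[0,1]\to\mathbb R^p$ such that no connected subset of
$$Z_\gamma=\{(t,y):y\text{ is an SOSP at }\gamma(t)\}$$
meets both $t=0$ and $t=1$.

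Without averaging, a forced jump can leave nothing to find.

**Proposition 1.** *Suppose $g$ forces a jump and $p\ge3$. There are $R$, $f\in\mathcal F_R$ and $c_g>0$ such that $\|h_\mu(x,y)\|\ge c_g$ for every $x$, every $c_g$-SOSP $y$ at $x$, and every damping $\mu$.*

The function (2) satisfies the smoothness assumption of Zhang et al., so their Theorem 1 cannot hold under that assumption alone. Its proof telescopes a hyper-objective whose anchor point changes at every iteration. Their metric also presupposes that all saddles are strict, a hypothesis we examine in Appendix C.

With averaging, solutions always exist (Theorem 1(a)). This leaves the following.

> **Question.** For which lower levels can a hyperstationary point be found efficiently?

## 4 The Ratchet Construction

Fix a lower level that forces a jump, and let $p\ge7$.

**1) Basic idea.** We build a long curve whose first coordinate oscillates, and two potentials that are sawtooth-shaped along it. The lower level decides which potential is in force. Each potential climbs back up only where it cannot be in force.

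**2) The relay.** The following lemma is all that we use about $g$.

**Lemma 1.** *There are $\epsilon_0>0$, a diffeomorphism $D$ of $\mathbb R^p$, and a smooth $J:\mathbb R^p\times\mathbb R^q\to[0,1]$ with the following properties.*

1. *If $\|u\|\le10$ and $y$ is an $\epsilon_0$-SOSP at $D(u)$, then $J$ is identically $0$ or identically $1$ near $(u,y)$. In the first case $u_1<1/2$, and in the second $u_1>-1/2$.*
2. *The first two derivatives of $D$, $D^{-1}$ and $J$ are bounded by $C_g$.*
3. *$D=D_0\times\mathrm{id}$, where $D_0$ acts on the first $k$ coordinates and is the identity outside a compact set. In general $k=p$.*

**3) The curves.** An End-of-Line instance is a loopless directed graph on a set $\mathcal V$, with in-degrees and out-degrees at most one. A given vertex $v_0$ has a successor and no predecessor. A *solution* is any other vertex of total degree one. Call an edge *terminal* if it is incident to a solution.

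Let $n=\lfloor(p-3)/2\rfloor$ and $\delta\in(0,1]$. Assign to the vertices unit vectors $a_v\in\mathbb R^n$ with pairwise distances at least $\delta$. Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For an edge $v\to v'$ and $t\in[0,1]$, define the two registers and the curve by

$$A_1=a_v+S(2t-1)(a_{v'}-a_v),\qquad A_2=a_v+S(2t)(a_{v'}-a_v),$$
$$\Gamma(t)=\Big(\sin2\pi t,\ \cos2\pi t,\ A_1,\ A_2,\ \sqrt{3-\|A_1\|^2-\|A_2\|^2}\Big).$$

If $p$ is even, one further coordinate is set to zero. Consecutive edges join into smooth curves on the sphere of radius $2$. We parametrize each curve by $\tau$, with vertices at integers, and call $\tau \bmod 1$ the *phase*.

The curve through $v_0$, where $\tau=0$, receives a *lead-in* that passes through the origin:
$$\Gamma(\tau)=m(\tau)\big(\sin2\pi\vartheta(\tau),\ \cos2\pi\vartheta(\tau),\ a_{v_0},\ a_{v_0},\ 1\big),\qquad-5\le\tau\le0 .$$
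Here $m$ and $\vartheta$ are fixed smooth functions such that:

- $m=(\tau+2)/4$ for $\tau\le-1$, $m'>0$ for $\tau<0$, and $m=1$ for $\tau\ge0$;
- $\vartheta$ is constant for $\tau\le-1$, and $\vartheta=\tau$ for $\tau\ge-1/8$.

The *straight part* $-5\le\tau\le-1$ of the lead-in is a segment through the origin. Everywhere else, $\|\Gamma\|$ is nondecreasing and at least $1/2$.

**Lemma 2.** *Let $r=c_1\delta$, for a small absolute constant $c_1\le1/8$. Every $u$ at distance $d(u)<r$ from the curves has a unique nearest point $\Gamma(\tau(u))$. Where this point is not an endpoint, $\tau(u)$ is smooth and its first two derivatives are bounded by $C$. Moreover $\nabla\tau=\kappa T$, where $T$ is the unit tangent and $1/C\le\kappa\le C$. If also $d>0$, then $N=\nabla d=(u-\Gamma)/d$ is orthogonal to $T$.*

**4) The two potentials.** Choose smooth $1$-periodic functions $\Theta_0,\Theta_1$ with $\Theta_j(0)=0$, $|\Theta_j|\le1$, and
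$$\Theta_0'=1\ \text{ where }\sin2\pi\tau\le\tfrac34,\qquad\Theta_1'=1\ \text{ where }\sin2\pi\tau\ge-\tfrac34 .$$
On the lead-in, set $\Theta_j=\tau$ instead. Then $|\Theta_j|\le5$ everywhere.

Choose smooth nonincreasing cutoffs with values in $[0,1]$:

- $\chi_1=1$ on $[0,1/5]$, and $\chi_1=0$ on $[2/5,\infty)$;
- $\chi_2=1$ near $0$, $\chi_2'\le-1$ on $[1/5,2/5]$, and $\chi_2=0$ on $[3/5,\infty)$;
- $\chi_3=1$ on $[0,3/5]$, and $\chi_3=0$ on $[4/5,\infty)$.

On each curve let $\sigma(\tau)=\prod S(2|\tau-\tau_e|)$, where the product runs over its endpoints $\tau_e$. Let $\Omega$ be a smooth radial function with bounded Hessian, equal to $\|u\|^2/2$ for $\|u\|\le3$, and with radial derivative in $[3,4]$ beyond. For a large absolute constant $K$, put

$$U_j=K\chi_1(d/r)\,(6+\Theta_j(\tau))+\chi_2(d/r)+\chi_3(d/r)\,(6-\Theta_j(\tau)),$$
$$\Phi_j(u)=\Omega(u)-\sigma(\tau)U_j-(11K+15)\sum_{P}\chi_1(\|u-P\|/r).\tag{3}$$

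The middle term is zero for $d\ge r$. The sum runs over the curve points $P$ that represent sinks. The upper level is

$$f(x,y)=\theta r^2\big[(1-J(u,y))\,\Phi_0(u)+J(u,y)\,\Phi_1(u)\big],\qquad u=D^{-1}(x),\tag{4}$$

where $\theta>0$ is small and depends only on $g$.

## 5 Complexity Analysis

Call the index $0$ *admissible* at $u$ if $u_1\le5/8$, and the index $1$ admissible if $u_1\ge-5/8$.

**Lemma 3.** *Suppose $u$ is at distance at least $r$ from every terminal edge. Then every convex combination of the vectors $\nabla\Phi_j(u)$, over the indices admissible at $u$, has norm at least $cr^2$.*

We call $g$ *generic* if it satisfies the transversality conditions in Appendix A, Part F. They hold on a residual, hence dense, set of lower levels in the Whitney $C^\infty$ topology.

**Theorem 1.** *Let $g$ satisfy Assumption 1, and let $0<\epsilon\le1$.*

*(a) Every $f\in\mathcal F_R$ has an $\epsilon$-hyperstationary point, and $Q(\epsilon)\le(9R/\epsilon)^p$.*

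*(b) If $g$ has a regular branch, then $Q(\epsilon)\le C_{g,R}\,\epsilon^{-2}$.*

*(c) If $g$ forces a jump, $p\ge7$, $R\ge R_g$ and $\epsilon\le c_g$, then*
$$Q(\epsilon)\ \ge\ \frac1{60}\Big(\frac{c_g}{\epsilon}\Big)^{(p-6)/8}-1 .$$
*This holds even under the promise that (1) has a global solution at which $h_\mu=0$.*

*(d) A generic $g$ either has a regular branch or forces a jump, and not both.*

*Proof sketch.* Part (a) follows from Brouwer's theorem, and part (b) from gradient descent. The rest takes three steps, with full proofs in Appendix A.

- **Step 1) Removing the damping.** At every approximate SOSP, (4) has $\nabla_yf=0$. Each hypergradient is therefore the gradient of one admissible potential.
- **Step 2) Locating the solutions.** By Lemma 3, every hyperstationary point reveals an end of the line. A query to $f$ inspects at most six vertices, and the graph can have $(1/\epsilon)^{\Omega(p)}$ vertices.
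- **Step 3) Classifying lower levels.** Generically, each sheet of local minimizers either covers $\mathbb R^p$ or ends at a fold. If every sheet ends, a path that drives each one over a fold in turn forces a jump. ∎

**Theorem 2.** *For the lower level (2) and $R=3$, there is an absolute constant $\epsilon>0$ such that finding an $\epsilon$-hyperstationary point requires $2^{\Omega(p)}$ queries. The problem is PPAD-hard when $f$ and $\nabla f$ are given by polynomial-time evaluation procedures.*

We make three remarks.

**First**, the obstruction comes from discarding saddles. Under Assumption 1, the first-order stationary points over any path contain a connected set joining its ends (Browder, 1960). The second-order condition can cut that set.

**Second**, the lower bound uses only that $h_\mu=\nabla_xf$ when $\nabla_yf=0$. It therefore covers pseudo-inverses, truncated Neumann series, and unrolled differentiation ending at an approximate SOSP. It also covers global lower-level minimizers, since these are SOSPs.

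**Third**, the theorem concerns certificates built from hypergradients. It does not apply to measures that see the jump itself, such as the smoothed value of Jiang et al. (2025), or to conditions with a multiplier for the curvature constraint. When a jump is forced, an efficient method needs a target that does not imply Definition 2.

## 6 Conclusion

For a generic lower level, hyperstationarity at SOSPs is tractable exactly when one branch of minimizers behaves as in the strongly convex theory. Otherwise grid search is optimal up to a constant factor in the exponent, however easy the lower level is to solve. We have not determined that factor. Theorem 3 covers one class of nongeneric lower levels, and a full classification of the nongeneric ones remains open.

## Appendix A. Proofs of the Main Results

### Part A. The relay (Lemma 1)

We use two classical facts.

- Let two disjoint closed subsets of a compact metric space be such that no connected set meets both. Then the space splits into two disjoint compact sets, one containing each (Whyburn, 1958).
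- An orientation-preserving smooth embedding of a closed $k$-ball into $\mathbb R^k$ extends to a diffeomorphism of $\mathbb R^k$ that is the identity outside a compact set (Palais, 1960).

Work in the $k\ge3$ coordinates on which $g$ depends. Reparametrize the path of Definition 3 over $[-10,10]$, so that it is constant for $t\le-1/2$ and for $t\ge1/2$. The set $Z_\gamma$ is compact by Assumption 1, and no connected subset joins these two ranges of $t$. Hence $Z_\gamma$ is a disjoint union of compact sets $Z_0\subset\{t<1/2\}$ and $Z_1\subset\{t>-1/2\}$.

Take bounded open neighborhoods $O_0,O_1$ of these sets, with disjoint closures and inside the same half-spaces. Let $J_0(t,y)\in[0,1]$ be smooth, compactly supported, and equal to $j$ on $O_j$.

There is $\epsilon_0>0$ such that $(t,y)\in O_0\cup O_1$ whenever $y$ is an $\epsilon_0$-SOSP at a point within $\epsilon_0$ of $\gamma(t)$. Otherwise a sequence of counterexamples, bounded by Assumption 1, would accumulate at a point of $Z_\gamma$ outside $O_0\cup O_1$.

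Since $k\ge3$, there is a smooth embedded arc $\tilde\gamma$ uniformly within $\epsilon_0/2$ of $\gamma$. Let $\nu_2,\dots,\nu_k$ be a smooth normal frame along it. For small $\eta>0$, the map
$$u\mapsto\tilde\gamma(u_1)+\eta\sum_{i=2}^ku_i\nu_i(u_1)$$
embeds the ball of radius $10$ and stays within $\epsilon_0$ of $\gamma(u_1)$. After reversing $\nu_k$ if necessary, it preserves orientation. Let $D_0$ be its extension, and put $J(u,y)=J_0(u_1,y)$. ∎

### Part B. The tube (Lemma 2)

By construction, $\|\Gamma'\|\ge c$, and each derivative of $\Gamma$ is bounded by an absolute constant. We first prove a separation property:

> (S) If two curve points satisfy $\|P-P'\|\le c\delta$, then they lie on one curve at parameter distance at most $C\|P-P'\|$.

The lead-in is a fixed immersed arc up to isometry. It is embedded, because its coordinate $m(\tau)$ is strictly increasing. This proves (S) when both points lie on it. Lead-in points with $\tau<-1/8$ have norm at most $2-c$, so they are far from all edges.

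In the remaining cases, project both points radially onto the sphere of radius $2$. This increases their distance by at most a constant factor. The first two coordinates show that their phases differ by at most $C\|P-P'\|\le1/8$. Hence both phases avoid $(5/8,7/8)$, or both avoid $(1/8,3/8)$.

In the first case, $A_1$ is a codeword at both points, and it must be the same codeword $a_v$. The points with these phases and with $A_1=a_v$ form a single arc through $v$, of parameter length at most $3/4$. So the parameter distance equals the phase distance. The second case is identical, with $A_2$ in place of $A_1$. This proves (S).

By (S), all curve points within $r$ of $u$ lie in one arc of length $O(r)$. On that arc, $\frac12\|u-\Gamma(\tau)\|^2$ has second derivative $\|\Gamma'\|^2-\langle u-\Gamma,\Gamma''\rangle\ge c$, so its minimizer is unique. At an interior minimizer, $\langle u-\Gamma,\Gamma'\rangle=0$. The implicit function theorem gives
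$$\nabla\tau=\frac{\Gamma'}{\|\Gamma'\|^2-\langle u-\Gamma,\Gamma''\rangle},$$
and the remaining claims follow by differentiation. ∎

### Part C. No spurious zeros (Lemma 3)

Let $V$ be the convex combination. The last term of (3) vanishes near $u$.

If $d(u)\ge r$, then $V=\nabla\Omega(u)$. Since the origin lies on a curve, $\|u\|\ge r$, and so $\|V\|\ge r$. If $d(u)<r$ and the nearest point is an endpoint, it is the end of the lead-in. Then $V=u$ has norm at least $1$.

Otherwise Lemma 2 applies. Every admissible $j$ has $\Theta_j'(\tau)=1$. On the lead-in this holds by definition, and on an edge it follows from $|u_1-\sin2\pi\tau|<r\le1/8$. Let $U$ be the corresponding convex combination of the $U_j$. Then
$$V=u+\alpha N+\kappa\beta T,\qquad\alpha=-\sigma\,\partial_dU\ge0,\qquad\beta=\sigma(\chi_3-K\chi_1)-\sigma'U,$$
where $\alpha=0$ near $d=0$. Consequently,
$$\langle V,T\rangle=\langle\Gamma,T\rangle+\kappa\beta,\qquad\langle V,N\rangle=\langle\Gamma,N\rangle+d+\alpha .$$
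The nearest point is not on a terminal edge. Thus $\sigma=1$ and $\sigma'=0$, except on the lead-in at $\tau<-9/2$, where $\sigma'\ge0$. There are four cases.

1. *The core, $d\le r/5$.* Here $\beta\le-\sigma(K-1)$. If $\sigma=1$, then $\langle V,T\rangle\le2-(K-1)/C\le-1$ for $K$ large. If $\sigma<1$, then $\langle V,T\rangle\le\langle\Gamma,T\rangle=2m(\tau)\le-1$.

2. *The straight part, $d>r/5$.* Here $\Gamma$ is parallel to $T$, so $\langle V,N\rangle\ge d>r/5$.

3. *Off the straight part, $r/5<d\le2r/5$.* The $\chi_2$ term gives $\alpha\ge1/r\ge8$. Hence $\langle V,N\rangle\ge6$.

4. *Off the straight part, $d>2r/5$.* Here $\beta=\chi_3$, and $\langle\Gamma,T\rangle\ge0$ because $\|\Gamma\|$ is nondecreasing. Thus $\langle V,T\rangle\ge\chi_3/C$. This suffices if $\chi_3\ge c'r^2$, where $c'$ is a small constant.

   If $\chi_3<c'r^2$, then $d>3r/5$, so only $\chi_3$ contributes to $\alpha$. A nonnegative function with bounded second derivative satisfies $|\chi_3'|\le C\sqrt{\chi_3}$. Therefore $\alpha\le11|\chi_3'|/r\le C\sqrt{c'}$. For small $c'$ we get $\|V-u\|\le1/8$, while $\|u\|\ge1/2-r\ge3/8$.

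In all cases $\|V\|\ge cr^2$. ∎

### Part D. The lower bounds (Theorem 1(c) and Theorem 2)

*The instance belongs to $\mathcal F_R$.* The cutoffs are constant near $d=0$ and vanish near $d=r$, and $\sigma$ vanishes near endpoints. By Lemma 2, $\Phi_j$ is smooth and its first two derivatives are $O(r^{-2})$. Also, $\Phi_j-\Omega$ is bounded and supported in $\|u\|<3$. For small $\theta$, both $f$ and
$$\varphi_j=\theta r^2\,\Phi_j\circ D^{-1}$$
therefore have gradients and Hessians of norm at most $1$.

For large $\|x\|$ we have $f=\theta r^2\Omega(u)$. Then $\langle\nabla_xf,x\rangle$ is a positive multiple of $\langle u,(D^{-1})'(x)x\rangle$, which is at least $\|x\|^2-C_g$ by Lemma 1(3). Hence $f\in\mathcal F_R$ for $R\ge R_g$.

*The promise holds.* Outside the supports of the sink terms, $\Phi_j\ge-(11K+12)$. At a sink, $\Phi_j=-(11K+13)$. On those supports $\sigma=0$ by (S), so $\Phi_0=\Phi_1$ there. The two potentials thus have a common global minimizer $u^*$. For every $y$, the point $(D(u^*),y)$ minimizes $f$ globally, so $\nabla f=0$ there. Taking $y$ to be a lower-level minimizer gives a global solution of (1) with $h_\mu=0$.

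*Hyperstationary points reveal solutions.* Let $x$ be $\epsilon$-hyperstationary, with witnesses $(x_i,y_i)$ and weights $\lambda_i$. Put $u=D^{-1}(x)$. Take $\epsilon\le\epsilon_0$ small enough that $\|D^{-1}(x_i)-u\|\le1/8$.

If $\|u\|\le4$, Lemma 1 shows that $f=\varphi_{j_i}$ near $(x_i,y_i)$, for an index $j_i$ admissible at $u$. If $\|u\|>4$, the same holds for any admissible index, since the potentials coincide there. In both cases $\nabla_yf(x_i,y_i)=0$, so
$$h_{\mu_i}(x_i,y_i)=\nabla\varphi_{j_i}(x_i).$$
Since $\nabla\varphi_j$ is $1$-Lipschitz, $\|\sum_i\lambda_i\nabla\varphi_{j_i}(x)\|\le2\epsilon$. By the chain rule,
$$\Big\|\sum_i\lambda_i\nabla\Phi_{j_i}(u)\Big\|\le C_g\,\epsilon/r^2 .$$
For $\epsilon\le c_g\delta^4$ with $c_g$ small, Lemma 3 implies that $u$ is within $r$ of a terminal edge.

*Simulating a query.* A vertex query returns the predecessor and successor of a vertex. At every point of an edge, one register equals the codeword of an end of that edge. Given $u$, find the codeword within $r$ of each register, if there is one. This gives at most two vertices. Query them and their neighbors.

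These at most six queries include both ends of every edge within $r$ of $u$. The lead-in is known in advance. So the answers determine all derivatives of $f$ at $(D(u),y)$. Applying the same procedure to the output, a successful algorithm with $Q$ queries yields one that queries a solution within $6(Q+1)$ vertex queries.

*Counting.* Set $\delta=(\epsilon/c_g)^{1/4}$, and let $\{a_v\}$ be a maximal $\delta$-separated subset of the unit sphere. Its $\delta$-balls cover the sphere, so their projections cover the unit ball of $\mathbb R^{n-1}$. Hence
$$|\mathcal V|\ge\delta^{-(n-1)}\ge(c_g/\epsilon)^{(p-6)/8}.$$

We may assume $|\mathcal V|\ge10$. Let the graph be a uniformly random Hamiltonian path from $v_0$, whose only solution is its sink. Suppose at most $|\mathcal V|/10$ vertices have been queried, and none was the sink. The known edges split $\mathcal V$ into directed segments, of which at least $0.7|\mathcal V|$ avoid $v_0$. Conditionally on the answers, these segments occur in uniformly random order.

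The next query therefore hits the sink with probability at most $1/(0.7|\mathcal V|)$. So $|\mathcal V|/10$ queries succeed with probability at most $1/7$. It follows that $6(Q+1)>|\mathcal V|/10$, which proves Theorem 1(c).

*Theorem 2.* For (2), Lemma 1 holds with $D=\mathrm{id}$ and an explicit $J$ (Appendix B). All constants are then absolute, and $R=3$ works. Taking $\delta=1/2$ gives the query bound.

End-of-Line on $\{0,1\}^\ell$, given by circuits, is PPAD-complete (Papadimitriou, 1994). Take a binary code of length $n=O(\ell)$ that is encodable in polynomial time, and decodable in polynomial time from a constant fraction of errors (Spielman, 1996). Scale its words to $a_v\in\{\pm n^{-1/2}\}^n$, and let $\delta$ be a sufficiently small constant.

A register within $r$ of $a_v$ has at most $r^2n$ wrong signs, so the decoder recovers $v$. The nearest curve point is found by a one-dimensional search, which is locally strongly convex by Part B. All fixed scalar functions can be built from $e^{-1/t}$. Hence (4) and its gradient can be evaluated in polynomial time, and a solution can be read off from any $c\delta^4$-hyperstationary point. ∎

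### Part E. The upper bounds (Theorem 1(a), (b))

(a) Take an $\epsilon/2$-net $\{x_i\}$ of the ball of radius $R+1$, with at most $(9R/\epsilon)^p$ points. Let $y_i$ minimize $g(x_i,\cdot)$, fix any $\mu>0$, and compute $h_i=h_\mu(x_i,y_i)$ with one query each. Put $V(x)=\sum_i\lambda_i(x)h_i$, where $\{\lambda_i\}$ is a continuous partition of unity subordinate to the $\epsilon$-balls around the $x_i$.

If $\|x\|=R+1$, every contributing $x_i$ has norm at least $R$. Then $\|h_i\|\le1$ and $\langle h_i,x_i\rangle\ge0$, so $\langle V(x),x\rangle\ge-\epsilon$. The field $V(x)+\epsilon x/(R+1)$ therefore points outward on the boundary. By Brouwer's theorem it vanishes somewhere in the ball, and there $\|V(x)\|\le\epsilon$. Finding this point needs no further queries.

(b) A regular branch is smooth by the implicit function theorem, and it can be taken independent of the coordinates that $g$ ignores. The function $\Phi(x)=f(x,y^*(x))$ has gradient $h_0(x,y^*(x))$. It equals $f(x,0)$ for $\|x\|\ge R$, so its gradient is globally $C_{g,R}$-Lipschitz.

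By Assumption 2, $f(x,\cdot)$ varies by at most $2R$, and $\Phi(0)-\inf\Phi\le3R$. Gradient descent from $0$ finds $\|\nabla\Phi\|\le\epsilon$ within $C_{g,R}\,\epsilon^{-2}$ queries. ∎

### Part F. The generic alternative (Theorem 1(d))

Call $g$ *generic* if its $3$-jet is transverse to the following submanifolds of jet space:

- $\{\nabla_yg=0,\ \operatorname{corank}H=j\}$ for $0\le j\le q$, of codimension $q+j(j+1)/2$;
- $\{\nabla_yg=0,\ \operatorname{corank}H=1,\ \nabla_y^3g[e,e,e]=0\text{ for }e\in\ker H\}$, of codimension $q+2$.

This is a residual condition by Thom's transversality theorem (Golubitsky and Guillemin, 1973). Assumption 1 is open in the same topology.

For generic $g$, the set $Z=\{\nabla_yg=0\}$ is a $p$-manifold. Its projection $\pi$ to $\mathbb R^p$ is proper by Assumption 1. A *fold* is a point of $Z$ at which $\ker H$ is spanned by one vector $e$ with $\nabla^3_yg[e,e,e]\ne0$. Transversality gives $\nabla^2_{xy}g\,e\ne0$ there. The folds form a $(p-1)$-manifold. All other degenerate points lie in manifolds of dimension at most $p-2$.

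A regular branch gives a connected set over every path, so it excludes a forced jump. Suppose now that there is no regular branch. Let $M=\{z\in Z:H(z)\succ0\}$.

*Every component of $M$ has a fold in its closure.* Suppose a component were closed in $Z$. Then $\pi$ restricted to it would be a proper local diffeomorphism, hence a covering of $\mathbb R^p$, hence a diffeomorphism. This would give a regular branch. So each component accumulates at a point $z$ where $H\succeq0$ has corank $j\ge1$.

Near $z$, let $\Sigma\in\mathrm{Sym}(\mathbb R^j)$ be the Schur complement of $H$ on $\ker H(z)$. Transversality says that $\Sigma$ is a submersion on $Z$ at $z$. Moreover, $H\succ0$ exactly when $\Sigma\succ0$, and the two matrices have equal corank.

Choose a convex chart of $Z$ in which the entries of $\Sigma$ are coordinates. In this chart $M$ is convex, so it lies in the given component. Its boundary contains a $(p-1)$-manifold of corank-one points. By dimension, one of these is a fold.

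*Paths that end each branch.* Choose a regular value $x^\circ$ of $\pi$. Its SOSPs $y_1,\dots,y_b$ are finite in number and nondegenerate. Near a fold with $H\succeq0$, the set $M$ is a graph over one side of a smooth hypersurface of $\mathbb R^p$.

For each $i$, move inside $M$ from $(x^\circ,y_i)$ into such a neighborhood, project this path, and continue across the hypersurface. After smoothing corners, this gives a path $\gamma_i$ from $x^\circ$. Along it, the branch from $y_i$ stays nondegenerate until it ends at a transversally crossed fold, before the path ends.

This property survives small smooth perturbations of $\gamma_i$ that fix its start. By general position, we may therefore assume that $\gamma_i$ ends at a regular value, misses the images of all degenerate points other than folds, and crosses the image of the fold manifold transversally.

Over a transversal crossing, the stationary points near the fold form a parabola, and one eigenvalue of $H$ changes sign at its tip. At most one half of the parabola consists of SOSPs. Thus $Z_{\gamma_i}$ is a compact one-dimensional manifold with boundary on which $t$ is locally injective. Its components are disjoint graphs of continuous functions over intervals.

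*The forced jump.* Let $\gamma$ traverse $\gamma_1$ out and back, then $\gamma_2$ out and back, and so on. All junctions are regular values, so the components of $Z_\gamma$ are again graphs.

A component joining the two ends would start at some $y_i$. On each round trip that it survives, it retraces itself and returns to $y_i$. It therefore ends during the $i$-th trip at the latest, a contradiction. So $g$ forces a jump. ∎

## Appendix B. Details of the Examples

**The lower level (2).** If $|y|\le1/2$, then $H=1-2\cos y<-3/4$. So every $\frac14$-SOSP has $|y|>1/2$. For $y\ge0$ we have $y-2\sin y\ge\pi/3-\sqrt3>-0.7$. Hence $x_1\le-1/2$ gives $\partial_yg_\star>0.3$ for all $y\ge0$, and the case $x_1\ge1/2$ is symmetric. Lemma 1 holds with $\epsilon_0=1/4$, $D=\mathrm{id}$ and $J=S(y+1/2)$.

**Data curation with two points.** Let $s$ be the logistic function, and put
$$g=s(x_1)\log\big(1+(y-2)^2\big)+\big(1-s(x_1)\big)\log\big(1+(y+2)^2\big)+y^2/10 .$$
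At $y=0$ we have $H=-0.24+0.2<0$ for every $x$. All stationary points are positive when $x_1$ is large, and negative when $-x_1$ is large. So this lower level forces a jump.

**Proof of Proposition 1.** The proof of Lemma 1 needs only $p\ge3$. Let $\psi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[8,\infty)$, with $|\psi'|\le1/2$. Define
$$P_0(u)=u-\psi(\|u\|)e_1,\qquad P_1(u)=u+\psi(\|u\|)e_1 .$$
Use (4) with $r=1$ and $\Phi_j=\Omega\circ P_j$. As in Part D, $f\in\mathcal F_R$ for small $\theta$ and large $R$, and every hypergradient at an $\epsilon_0$-SOSP is the gradient of one potential.

For $\|u\|>8$ that potential is $\Omega$, whose gradient has norm at least $3$. For $\|u\|\le8$ and $J=0$, we have $u_1<1/2$. Since $P_0(e_1)=0$ and $\|P_0'-I\|\le1/2$, this gives $\|P_0(u)\|\ge1/4$ and $\|\nabla\Phi_0(u)\|\ge1/8$. The case $J=1$ is symmetric. The chain rule gives $\|h_\mu\|\ge c_g$. ∎

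## Appendix C. Scope of the Strict-Saddle Hypothesis

A fold with $H\succeq0$ is a non-strict saddle. By Part F, a generic lower level whose saddles are all strict therefore has a regular branch, and Theorem 1(b) applies.

The hypothesis has further content for nongeneric lower levels, such as the example $y^4/4-xy^2/2$ of Zhang et al. The next theorem covers that example.

**Theorem 3.** *Let $g$ be a polynomial satisfying Assumption 1. Suppose every SOSP is a strict local minimizer of $g(x,\cdot)$, and that for almost every $x$ all SOSPs have $H\succ0$. Then the number of SOSPs at any $x$ is bounded by some $b<\infty$, and $Q(\epsilon)\le b\cdot\mathrm{poly}(pR/\epsilon)$.*

*Proof.* The set $Y(x)$ of SOSPs is semialgebraic, and $g(x,\cdot)$ is constant on each of its components. Strictness makes $Y(x)$ finite. Uniform finiteness for semialgebraic families gives $b$.

The graph of $Y$ is closed and locally bounded. Near a strict local minimizer, a local minimizer persists under small changes of $x$. So $Y$ is continuous, and so is
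$$\Phi(x)=\min_{y\in Y(x)}f(x,y).$$
One value of $\Phi$ costs at most $b$ queries.

The points $x$ that have a degenerate SOSP form a closed semialgebraic null set $E$. Off $E$, the set $Y$ consists locally of smooth branches. There $\Phi$ is locally Lipschitz, and almost everywhere $\nabla\Phi(x)=h_0(x,y)$ for some $y\in Y(x)$.

Almost every line parallel to a coordinate axis meets $E$ in a bounded number of points. Along such a line, each coordinate of each branch is monotone on a bounded number of pieces, again by uniform finiteness. Thus $\Phi$ is locally absolutely continuous on these lines, with locally uniformly bounded variation. Hence $\Phi\in W^{1,1}_{\rm loc}$.

Let $\Psi$ be obtained by averaging $\Phi$ twice over balls of radius $\eta=\epsilon/2$. Then $\nabla\Psi(x)$ is an average of hypergradients at points within $\epsilon$ of $x$, so it lies in their convex hull. It suffices to find a point with $\|\nabla\Psi\|\le\epsilon$.

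By Assumption 2, $\Phi$ varies by $O(R)$ on every unit ball, and $\Psi(0)-\inf\Psi=O(R)$. It follows that $\nabla\Psi$ is $O(Rp^2/\epsilon^2)$-Lipschitz. For independent $\xi$ uniform in the unit ball and $e$ uniform on the unit sphere,
$$\frac p{2\eta}\big[\Phi(x+\eta\xi+\eta e)-\Phi(x+\eta\xi-\eta e)\big]\,e$$
is an unbiased estimator of $\nabla\Psi(x)$, of norm $O(Rp/\epsilon)$.

On an $L$-smooth function with initial gap $\Delta$ and gradient variance $s^2$, stochastic gradient descent attains $\mathbb E\|\nabla\Psi\|^2\le\epsilon^2/2$ in $O(L\Delta\epsilon^{-2}+L\Delta s^2\epsilon^{-4})$ steps (Ghadimi and Lan, 2013). Markov's inequality completes the proof. ∎
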